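# Long Solution Paths with Few Elbow Points in Support Vector Regression

Claude

*Autonomous unpublished manuscript*

We show that the solution path of the support vector regression (SVR) can have exponentially many steps while at most three points ever lie on the elbows. The example uses the radial basis kernel in growing dimension. Three is the smallest possible number, since two elbow points allow at most $n^2$ steps for any positive definite kernel matrix. For the additive spline kernel with two predictors, five elbow points suffice. For the spline kernel with one predictor, the worst-case number of steps of bounded elbow size is $n^{\Theta(\log n)}$.

## 1 Introduction

The SVR fits $f=\beta_0+w$, with $w$ in the reproducing kernel Hilbert space of a kernel $K$, to data $(x_1,y_1),\dots,(x_n,y_n)$ by solving

$$\min_{\beta_0,w}\ \sum_{i=1}^n\max\{|y_i-f(x_i)|-\epsilon,0\}+\frac\lambda2\|w\|^2. \tag{1.1}$$

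A point lies on an *elbow* when $|y_i-f(x_i)|=\epsilon$. Building on Hastie, Rosset, Tibshirani, and Zhu (2004), Gunter and Zhu (2007) compute the piecewise linear solution path in $\lambda$, and they estimate the degrees of freedom by the number of elbow points. Their kernels include the radial basis kernel $\exp(-\|x-x'\|^2/2\sigma^2)$ and the spline kernel on $[0,1]$ (Wahba, 1990),

$$K(x,x')=1+k_1(x)k_1(x')+k_2(x)k_2(x')-k_4(|x-x'|), \tag{1.2}$$

where $j!\,k_j$ is the $j$th Bernoulli polynomial. Both give positive definite matrices at distinct inputs. The additive spline kernel sums equation 1.2 over the predictors.

Two observations support the efficiency of their algorithm. In their timing experiment, the path has about $2n$ steps, and the average elbow size stays between 8.8 and 10.4 as $n$ grows from 50 to 800. We ask whether the second observation can explain the first: must a path with few elbow points be short?

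Earlier lower bounds do not answer this question. Gärtner, Jaggi, and Maria (2012) construct a support vector classifier with $\Theta(2^{n/2})$ bends, but its path runs through facets spanned by about $n/2$ support vectors. Mairal and Yu (2012) construct exponentially long lasso paths, and there large active sets are unavoidable. Each sign pattern gives one segment, so with $p$ predictors at most $(2p+1)^m$ segments have $m$ or fewer active variables. This count fails for the SVR, because the elbow set does not determine where the other points lie.

We make three contributions, always assuming $\epsilon>0$ and a positive definite kernel matrix:

- We construct paths with at least $2^{n/2-7}$ steps and at most three elbow points at every $\lambda$, for the radial basis kernel in dimension $n-12$. For the additive spline kernel in dimension two, we obtain $2^{(n-14)/8}$ steps with at most five elbow points.
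- We prove that a path with at most two elbow points has at most $n^2$ steps.
- For kernel 1.2 with one predictor, we prove that at most $n^{O((m+1)\log n)}$ steps have elbow size $m$ or less. For fixed $m$, this is sharp up to the constant in the exponent.

The use of nested scales to double a path goes back to Klee and Minty (1972). The third result parallels the $n^{\Theta(\log n)}$ bounds for parametric shortest paths (Gusfield, 1980; Carstensen, 1983), and it borrows their halving and recursive copying strategies.

A small example shows the mechanism. Let $t$ be a shifted and rescaled $\lambda$, and let $[\cdot]$ denote clipping to $[0,1]$. Two of our points will have coefficients close to $\alpha=[(t-1/5)/2]$ and $-\alpha'=-[(t-4/5)/2]$. To leading order, all points at finer scales respond to the vector

$$(t-3\alpha,\ t-3\alpha'). \tag{1.3}$$

This vector crosses the origin in direction $(1,1)$ twice, at $t=0$ and $t=3$, so the finer points run through their whole path twice. In between, it goes *around* the origin. The detour resets the finer points one at a time, which keeps the elbows small.

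Section 2 treats the exponential examples and the threshold, section 3 treats one predictor, and section 4 discusses limitations. Proofs are in the appendix. Logarithms in exponents are to base 2.

## 2 Construction

**2.1 Problem Setup.** The solutions of equation 1.1 are the functions $f=\beta_0+\lambda^{-1}\sum_i\theta_iK(\cdot,x_i)$ with $\sum_i\theta_i=0$ and

$$\theta_i\in\begin{cases}\{1\},&y_i-f(x_i)>\epsilon,\\ [0,1],&y_i-f(x_i)=\epsilon,\\ \{0\},&|y_i-f(x_i)|<\epsilon,\\ [-1,0],&y_i-f(x_i)=-\epsilon,\\ \{-1\},&y_i-f(x_i)<-\epsilon.\end{cases} \tag{2.1}$$

The vector $\theta(\lambda)$ minimizes $\frac12\theta^{\mathsf T}K\theta-\lambda y^{\mathsf T}\theta+\lambda\epsilon\|\theta\|_1$ over the vectors in $[-1,1]^n$ with sum zero. It is therefore unique and continuous, with $\theta(0+)=0$. The intercept need not be unique.

The *pattern* of $\theta$ records which of $\{-1\},(-1,0),\{0\},(0,1),\{1\}$ contains each $\theta_i$. For a fixed pattern, the optimality conditions are linear in $(\lambda,\theta,\lambda\beta_0)$. Each pattern thus occupies an interval of $\lambda$, on which $\theta$ is affine. We call such an interval a *step* if it has positive length.

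The *elbow size* of a step is its number of noninteger $\theta_i$. These points lie on the elbows, and in degenerate cases others may too. Our upper bounds restrict only the elbow size, while our exponential examples bound the number of all points on the elbows.

**2.2 The Intercept.** It is easier to design a path when $f$ is pinned to zero at a base point $x_0$. Given inputs $z_1,\dots,z_d$, let

$$H_{ij}=K(z_i,z_j)-K(z_i,x_0)-K(x_0,z_j)+K(x_0,x_0), \tag{2.2}$$

and assume that $H$ is positive definite. For targets $v_i\ne0$ with signs $e_i$, the *pinned problem* is

$$\min_\theta\ \tfrac12\theta^{\mathsf T}H\theta-\lambda v^{\mathsf T}\theta\quad\text{subject to}\quad 0\le e_i\theta_i\le1. \tag{2.3}$$

Put $\rho_i=e_i(v_i-(H\theta)_i/\lambda)$. A feasible $\theta$ is optimal exactly when $\rho_i>0$ implies $e_i\theta_i=1$ and $\rho_i<0$ implies $\theta_i=0$. Call $i$ *tight* if $\rho_i=0$. Multiplying $H$ or $v$ by a positive constant only rescales $\lambda$.

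The pin can be replaced by data, at the price of one elbow point.

**Lemma 1.** *Let $K$ be continuous, and suppose that any finite number of inputs can be added to $z_1,\dots,z_d$, arbitrarily near $x_0$, with the kernel matrix positive definite. Let $m$ and $B$ be integers such that, for every $\lambda>0$, the pinned solution has at most $m$ tight indices and $|\sum_i\theta_i|\le B$. Suppose also that $L$ different pinned solutions occur with no tight index.*

*Then for every $\epsilon>0$ there is an SVR data set of size $d+2(B+m+1)$, with positive definite kernel matrix, whose path has at least $L$ steps. For every $\lambda>0$ and every optimal intercept, at most $m+1$ of its points lie on the elbows.*

**2.3 The Path.** For $s,t\ge0$, define

$$\gamma(s,t)=6\int_0^\infty(s-u)_+(t-u)_+\,du=\min(s,t)^2\,\{3\max(s,t)-\min(s,t)\}.$$

Fix $N\ge1$ and a small $\tau>0$. For the *levels* $k=0,\dots,N$, put $h_k=\tau^{3k}$ and $r_k=(k+1)\tau$, and take the planar points

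$$a_k=h_k(1,r_k),\qquad a_k'=h_k(r_k,1).$$

Let $G$ be the matrix of the kernel $\gamma(s_1,t_1)+\gamma(s_2,t_2)$ at these $2N+2$ points. Their first coordinates are positive and distinct, so $G$ is positive definite. The targets are $v(a_0)=2$, $v(a_0')=-2$ and, for $k\ge1$,

$$v(a_k)=h_k^2\Big(1-r_k^2-\frac{h_k}{15}\Big),\qquad v(a_k')=-h_k^2\Big(1-r_k^2-\frac{4h_k}{15}\Big).$$

Consider equation 2.3 with $H=G$, and write $\alpha_k$ and $-\alpha_k'$ for the coefficients of $a_k$ and $a_k'$. Its path counts in binary.

**Lemma 2.** *If $\tau$ is small enough, depending on $N$, then:*

1. *For every $\lambda>0$, at most two indices are tight, $\alpha_0=\alpha_0'$, and $|\sum_k(-1)^k(\alpha_k-\alpha_k')|\le3$.*
2. *For every $\omega\in\{0,1\}^N$, there is a $\lambda$ with no tight index at which $\alpha_k=\alpha_k'=\omega_k$ for $k=1,\dots,N$.*

**2.4 Computational Cost.** Realizing $G$ with the two kernels and applying lemma 1 gives the main result.

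**Theorem 1.** *Fix $\epsilon>0$ and $N\ge1$. In each setting below, there is a data set with positive definite kernel matrix whose path has at least $2^N$ steps. The elbow bound holds for every $\lambda>0$ and every optimal intercept.*

1. *Radial basis kernel with any $\sigma>0$: $n=2N+14$ points in $\mathbb R^{2N+2}$, with at most three on the elbows.*
2. *Additive spline kernel: $n=8N+14$ points in $[0,1]^2$, with at most five on the elbows.*

Any algorithm that lists the path therefore needs exponential time on these data, although the estimated degrees of freedom never exceed three or five. The number three cannot be lowered.

**Theorem 2.** *For any positive definite kernel matrix and any $\epsilon>0$, a path whose steps all have elbow size at most two has at most $n^2$ steps.*

## 3 One Predictor

The timing experiment of Gunter and Zhu uses kernel 1.2 with a single predictor. Here small elbows do limit the length of the path.

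With $s=x-\frac12$ and $t=x'-\frac12$, expanding equation 1.2 gives

$$K(x,x')=\frac{|s-t|^3}{12}+\frac{13}{12}st+\frac{s^3t+st^3}{6}+\phi(s)+\phi(t) \tag{3.1}$$

for a polynomial $\phi$. Since $\sum_i\theta_i=0$, the function $u=\lambda f$ is a $C^2$ cubic spline, and $u'''$ jumps by $\theta_i$ at $x_i$.

Order the inputs as $x_1<\dots<x_n$, and call a set $I$ of consecutive indices a *block*. A word $w\in\{-1,0,1\}^I$ is *feasible at* $(\lambda,b)$ if, for some polynomial $Q$ of degree at most two, the function

$$u(x)=Q(x)+\frac b6x^3+\frac16\sum_{i\in I}w_i(x-x_i)_+^3$$

satisfies equation 2.1 on $I$, with $f=u/\lambda$ and $\theta_i=w_i$. This is a system of at most $2n$ linear inequalities in $(\lambda,b,Q)$.

We count feasible words using a uniqueness property. Its proof is a sign argument of the kind used for fourth-order differential equations (Leighton & Nehari, 1958).

**Lemma 3.** *Let $g$ be a $C^2$ cubic spline on $[a,b]$. Suppose that at each interior knot $x$, the jump of $g'''$ times $g(x)$ is nonpositive. If $g(a)=g(b)=0$ and $g'''(a+)=g'''(b-)=0$, then all the jumps vanish.*

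**Lemma 4.** *For fixed $\lambda>0$ and $b$, a block has $O(n^4)$ feasible words. As $(\lambda,b)$ varies, it has $n^{O(\log n)}$ feasible words in total. The constants are absolute.*

**Theorem 3.** *Consider kernel 1.2 with $n\ge2$ distinct inputs in $[0,1]$, and fix $\epsilon>0$.*

1. *There is an absolute constant $C$ such that, for all data and all $m\ge0$, at most $n^{C(m+1)\log n}$ steps have elbow size $m$ or less.*
2. *There are data with $n^{(1/4-o(1))\log n}$ steps of elbow size zero.*

If the elbow size averages $\bar m$ over the steps, at least half of the steps have size at most $2\bar m$. The whole path then has at most $2n^{C(2\bar m+1)\log n}$ steps. In particular, the two predictors in theorem 1 cannot be reduced to one.

## 4 Discussion

The number of elbow points controls the cost of each step, but in general it gives no polynomial bound on the number of steps. The worst case changes from at most quadratic to exponential between two and three elbow points. For additive spline kernels with bounded elbows, it changes from at most quasi-polynomial to exponential between one and two predictors.

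Our examples use widely separated scales and nearly coincident inputs. They say nothing about typical data or approximate paths.

We leave two questions open. We have not shown that the order $n^2$ in theorem 2 is attained. Also, the example in theorem 3 does not control the elbow size on its other steps. With one predictor, a constant bound on the elbow size along the *entire* path might still force polynomial length.

## Appendix: Proofs

**A.1 Proof of Lemma 1.** Put $\Phi(x)=K(\cdot,x)-K(\cdot,x_0)$, so that $f=c+\langle w,\Phi(\cdot)\rangle$ with $c=f(x_0)$. Choose $w_0$ with $\langle w_0,\Phi(z_i)\rangle=v_i$ for all $i$, and let $R=\|w_0\|$. After rescaling $v$ and $w_0$, we may assume $|v_i|+R\|\Phi(z_i)\|<\epsilon$.

Give $z_i$ the response $v_i+e_i\epsilon$. Let $J=B+m+1$ and take a small $\delta<\epsilon/(J+1)$. Add $2J$ *anchors* with responses $\pm(\epsilon-j\delta)$, $j=1,\dots,J$, at inputs where $\|\Phi\|\le\delta/(3R)$.

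We first solve equation 1.1 under the extra constraint $|c|\le(J+1)\delta$. The pair $(0,w_0)$ has zero loss, so every minimizer has $\|w\|\le R$. There are three consequences:

- No point can reach its far elbow. In particular, $0\le e_i\theta_i\le1$ at $z_i$.
- At each anchor, $|f-c|\le\delta/3$. The anchors reach their elbows at the values $f=\mp j\delta$, so at most one lies on an elbow.
- The nonzero anchor coefficients all have the same sign.

The optimality conditions consist of equation 2.1, the identity $w=\lambda^{-1}\sum\theta_i\Phi(x_i)$, and a condition on the sum of all coefficients. This sum is zero if the constraint is slack, nonnegative if $c=(J+1)\delta$, and nonpositive if $c=-(J+1)\delta$.

Let $S$ be the sum of the coefficients of $z_1,\dots,z_d$. If $c=\pm(J+1)\delta$, the anchor coefficients sum to $\mp J$, so $|S|\ge J$. In every case, then, the absolute values of the anchor coefficients sum to at most $|S|$.

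Put $\eta=(\theta_1,\dots,\theta_d)/\lambda$. We have shown that

$$\Big\|w-\sum_{i\le d}\eta_i\Phi(z_i)\Big\|\le\frac{\delta}{3R}\|\eta\|_1.$$

Since $H$ is positive definite and $\|w\|\le R$, the vector $\eta$ is bounded uniformly in $\lambda$ for small $\delta$. Hence $f(z_i)=(H\eta)_i+O(\delta)$, and $\lambda\eta$ solves equation 2.3 with targets $v+O(\delta)$. By strong convexity, $\eta$ is a Lipschitz function of the targets, with constant $\|H^{-1}\|$. Thus

$$e_i(v_i-f(z_i))=\rho_i(\lambda)+O(\delta)\quad\text{uniformly in }\lambda, \tag{A.1}$$

where $\rho$ belongs to the original pinned problem.

The pinned solution is continuous, bounded and piecewise affine with finitely many pieces, and it vanishes at $0+$. So $\rho(\lambda)$ is continuous, is constant near zero, and tends to $(|v_i|)_i$ at infinity. It follows that there is a $\kappa>0$ such that, for every $\lambda$, at most $m$ indices have $|\rho_i|<\kappa$.

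For small $\delta$, equation A.1 shows that all but $m$ of the $z_i$ are off the elbows and keep their pinned coefficients. This gives the elbow bound $m+1$. It also gives $|S|\le B+m<J$, so the extra constraint is slack at every minimizer. By convexity, the constrained and unconstrained problems have the same minimizers.

Finally, each of the $L$ solutions without tight indices persists on an interval of $\lambda$. For small $\delta$, equation A.1 reproduces them on $L$ different steps. ∎

**A.2 Proof of Lemma 2.** All asymptotics are for $\tau\to0$ with $N$ fixed, uniformly over the indicated range of $\lambda$. Let $P_k=\lambda\rho(a_k)/h_k^2$ and $P_k'=\lambda\rho(a_k')/h_k^2$. Define

$$q_k=\lambda-3\sum_{j<k}h_j(\alpha_j-r_j\alpha_j'),\qquad q_k'=\lambda-3\sum_{j<k}h_j(\alpha_j'-r_j\alpha_j),\qquad b_k=\sum_{j<k}(\alpha_j-\alpha_j').$$

At a point $(s,s')$ of level $k$, each level $j<k$ contributes exactly

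$$3h_j\{(\alpha_j-r_j\alpha_j')s^2-(\alpha_j'-r_j\alpha_j)s'^2\}-(\alpha_j-\alpha_j')(s^3+s'^3)$$

to $G\theta$. Within level $k$, the diagonal entries of $G$ are $h_k^3(2+2r_k^3)$, and the off-diagonal entry is $2h_k^3r_k^2(3-r_k)$. Entries joining level $k$ to later levels are $O(h_k^3\tau^6)$. Hence, for $k\ge1$,

$$\begin{aligned}P_k&=q_k-r_k^2q_k'-h_k\{\lambda/15+2\alpha_k-b_k+O(\tau)\},\\ P_k'&=q_k'-r_k^2q_k-h_k\{4\lambda/15+2\alpha_k'+b_k+O(\tau)\}.\end{aligned} \tag{A.2}$$

The error terms are linear combinations of $b_k$ and the coefficients at levels $j\ge k$. At level zero, $P_0=2\lambda-2\alpha_0+O(\tau)$, and likewise for $P_0'$.

We prove part 1 in three ranges.

*Range $\lambda\le3-\sqrt\tau$.* Let $\mu=G(a_0,a_0)-G(a_0,a_0')=2+O(\tau^2)$. Set $\alpha_0=\alpha_0'=\min(1,2\lambda/\mu)$ and all other coefficients to zero. The conditions at level zero hold. For $k\ge1$, the errors in equation A.2 vanish and $q_k=q_k'=\lambda-3(1-\tau)\alpha_0<0$. So $P_k,P_k'<0$. This is the solution, and only $a_0,a_0'$ can be tight.

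*Range $\lambda\ge3+\sqrt\tau$.* Set every $\alpha_k=\alpha_k'=1$. Then $q_k=q_k'\ge\lambda-3$, and all $P_k,P_k'$ are positive. This is the solution, and nothing is tight.

*Range $|\lambda-3|\le\sqrt\tau$.* Here $P_0,P_0'>0$. Call level $k$ *settled* if $P_k,P_k'$ are both positive or both negative. A settled level has no tight index and has $\alpha_k=\alpha_k'$. If all levels are settled, we are done.

Otherwise, let $k\ge1$ be the first unsettled level. Then $b_k=0$ and $q_k=q_k'=h_kt$ for some $t$. Since $\max(P_k,P_k')\ge0\ge\min(P_k,P_k')$, equation A.2 gives $1/5-o(1)\le t\le14/5+o(1)$, and

$$P_k/h_k=t-\tfrac15-2\alpha_k+o(1),\qquad P_k'/h_k=t-\tfrac45-2\alpha_k'+o(1).$$

Optimality forces $\alpha_k=[(t-1/5)/2]+o(1)$ and $\alpha_k'=[(t-4/5)/2]+o(1)$. Put $X=q_{k+1}/h_k$ and $X'=q_{k+1}'/h_k$. Up to $o(1)$, these are the coordinates of vector 1.3:

$$X=\begin{cases}(3/5-t)/2,&t\le11/5,\\ t-3,&t\ge11/5,\end{cases}\qquad X'=\begin{cases}t,&t\le4/5,\\ (12/5-t)/2,&t\ge4/5.\end{cases}$$

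For $l>k$, equation A.2 yields

$$P_l/h_k=X-r_l^2X'+O(\tau^3),\qquad P_l'/h_k=X'-r_l^2X+O(\tau^3).$$

Consecutive values of $r_l^2$ differ by at least $\tau^2$. There are three cases.

- Suppose $|t-3/5|\le1/10$. Then $P_k'<0$ and $X'\ge1/2-o(1)$. Every $P_l'$ is positive, and $P_l$ is strictly decreasing in $l$. Only $a_k$ and one $a_l$ can be tight.
- Suppose $|t-12/5|\le1/10$. Then $P_k>0$ and $X\le-1/2+o(1)$. Every $P_l$ is negative, and $P_l'$ is strictly increasing in $l$. Only $a_k'$ and one $a_l'$ can be tight.
- Otherwise, $|X|,|X'|\ge1/20-o(1)$. Then $P_l$ and $P_l'$ are nonzero, with signs independent of $l$. Only $a_k$ and $a_k'$ can be tight.

In each case, $(\alpha_l)_{l>k}$ and $(\alpha_l')_{l>k}$ are monotone sequences in $[0,1]$. Each therefore has alternating sum at most one in absolute value. Level $k$ contributes at most one more, and earlier levels contribute zero. This proves part 1.

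For part 2, put $\omega_0=1$, $\lambda=3\sum_{j=0}^Nh_j(1-r_j)\omega_j$, and $\alpha_k=\alpha_k'=\omega_k$. Then $\lambda=3+O(\tau)$, so $P_0,P_0'>0$. For $k\ge1$, we have $q_k=q_k'=h_k(3\omega_k+O(\tau))$, and so

$$P_k/h_k=\omega_k-\tfrac15+o(1),\qquad P_k'/h_k=\omega_k-\tfrac45+o(1).$$

All optimality conditions hold strictly. ∎

**A.3 Proof of Theorem 1.** *Part 1.* Let $E$ be diagonal, with entry $(-1)^k$ at both points of level $k$. Replacing $(G,v)$ by $(EGE,Ev)$ changes the pinned solution to $E\theta$ and preserves tightness. By lemma 2, the new problem has $m=2$, $B=3$ and $L=2^N$.

Let $d=2N+2$. Take $g_0=0$ and vectors $g_1,\dots,g_d\in\mathbb R^d$ with Gram matrix $EGE$, and put $D_{ij}=\|g_i-g_j\|^2$. These are the squared edge lengths of a nondegenerate simplex. This property is open, since it says that the matrix $(D_{0i}+D_{0j}-D_{ij})/2$ is positive definite.

As $c\downarrow0$, we have $-(2/c)\ln(1-cD_{ij}/2)\to D_{ij}$. For small $c$, there are thus points $x_0,z_1,\dots,z_d\in\mathbb R^d$ with squared distances $-2\sigma^2\ln(1-cD_{ij}/2)$. Their kernel values are $1-cD_{ij}/2$, so equation 2.2 gives $H=cEGE$. Lemma 1 now produces a data set with $d+12=2N+14$ points.

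*Part 2.* Take $x_0=(\frac12,\frac12)$ and the $4N+4$ inputs $x_0\pm a_k/4$ and $x_0\pm a_k'/4$. Give both mirror images the target of the original point. The first coordinates of these inputs and $x_0$ are distinct, so the kernel matrix and $H$ are positive definite. Anchors can be given further distinct first coordinates.

In one centered coordinate, equations 2.2 and 3.1 give

$$H(s,t)+H(s,-t)=\frac{|s-t|^3+|s+t|^3-2|s|^3-2|t|^3}{12}=\frac{\gamma(|s|,|t|)}6. \tag{A.3}$$

So $H$ acts as $G/384$ on vectors that agree at mirror images. After rescaling $\lambda$, the duplicated solution from lemma 2 satisfies the pinned optimality conditions. We may take $m=4$, $B=2N$ and $L=2^N$. Lemma 1 gives $4N+4+2(2N+5)=8N+14$ points. ∎

**A.4 Proof of Theorem 2.** By continuity, at most two coefficients are noninteger at any $\lambda$. Since $\sum_i\theta_i=0$, their number is zero or two. Call a step with two of them *moving*. The pattern is locally constant wherever two coefficients are noninteger. Hence a moving step is open, and $\theta$ is an integer vector at its finite ends.

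On a bounded moving step, some $\theta_i$ therefore rises by one and some $\theta_j$ falls by one. Put $\tilde y_i=y_i-\epsilon\operatorname{sign}\theta_i$ there, and define $\tilde y_j$ likewise. Subtracting the two elbow equations and differentiating gives

$$\tilde y_i-\tilde y_j=(K_{ii}-2K_{ij}+K_{jj})\,\frac{d\theta_i}{d\lambda}>0.$$

Give each index two slots, with values $y_i+\epsilon$ and $y_i-\epsilon$. For integer $\theta$, the first is occupied when $\theta_i\ge0$, and the second when $\theta_i=1$. Exactly $n$ slots are occupied. Each bounded moving step vacates a slot and fills one of strictly larger value.

Rank the slots $1,\dots,2n$ by value, breaking ties arbitrarily. At $\theta(0+)=0$, the $k$th occupied slot has rank at least $2k$, so the occupied ranks sum to at least $n(n+1)$. They never sum to more than $n(3n+1)/2$. There are thus at most $n(n-1)/2$ bounded moving steps.

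Two nonmoving steps cannot be adjacent, by continuity, and only the last step is unbounded. The total is at most $n(n-1)+2\le n^2$ for $n\ge2$. For $n=1$ there is one step. ∎

**A.5 Proof of Lemma 3.** Assume $g\not\equiv0$. The set where $g\ne0$ has finitely many components. Consider one component $(c,d)$, and change the sign of $g$ so that it is positive there. Then $g''$ is concave on $[c,d]$. It is also negative somewhere, because $g(c)=g(d)=0$.

Call the component *regular* if $g''(c)\ge0$. For a regular component, concavity gives $g''(d)<0$ and $g'''(d-)<0$. If instead $c=a$, then $g'''\le0$ on the component, and again $g''(d)<0$.

In either case $g'(d)<0$, since $g'(d)=0$ would make $g$ negative just before $d$. So if $d<b$, the next component begins at $d$, has the opposite sign, and is regular.

The first component either begins at $a$ or follows an interval on which $g\equiv0$, in which case it is regular. By induction, the last component ends at $b$, and every component after the first is regular. But $g'''(b-)=0$, so the last component is not regular. It must therefore be $(a,b)$ itself. Then $g'''$ is monotone and vanishes at both ends, so it has no jumps. ∎

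**A.6 Proof of Lemma 4.** Fix $(\lambda,b)$. We use the following count twice.

Start with an affine family of cubics on one side of a block, and read the inputs one at a time away from that side. The cubics compatible with a given partial word form a convex set. Hence the possible values of $u$ at the next input $x_j$ form an interval. The word has at most one extension, plus one for each threshold $\lambda(y_j\pm\epsilon)$ in this interval. Call a partial word together with such a threshold a *contact*. The number of complete words is at most one plus the number of contacts.

First read from left to right, starting with the cubics whose third derivative is $b$. Classify the contacts by the input $x_j$, the threshold $c$, and the sum $k$ of the partial word. There are at most $A=2n(2n+1)$ classes. Every word in a class is realized by a spline with $u(x_j)=c$ and $u'''(x_j-)=b+k$.

To count the words in a class, start with the cubics satisfying these two equations and read leftward from $x_j$. Suppose that two contacts in this second reading share their input $x_i$, threshold and word sum. The difference $g$ of the corresponding splines satisfies

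$$g(x_i)=g(x_j)=0,\qquad g'''(x_i+)=g'''(x_j-)=0.$$

Equation 2.1 makes each coefficient nonincreasing in the fitted value, so the jump condition of lemma 3 holds. The two words are therefore equal. The second reading thus has at most $A$ contacts, and the block has at most $1+A(1+A)=O(n^4)$ feasible words.

Now let $(\lambda,b)$ vary. We refine the parameter plane in rounds, a device also used by Mulmuley (1999). In round $\ell$, split $I$ into consecutive subblocks of length $2^\ell$, the last possibly shorter. Let $\Lambda_\ell(\lambda,b)$ list the triples $(J,k,w)$ such that:

- $J$ is one of these subblocks;
- $k$ is an integer, with $|k|$ at most the number of indices of $I$ before $J$;
- $w$ is feasible on $J$ at $(\lambda,b+k)$.

Each list has $O(n^6)$ entries. The list $\Lambda_0$ does not depend on $(\lambda,b)$, since every one-letter word is feasible.

An entry of $\Lambda_{\ell+1}$ is either an entry of $\Lambda_\ell$ or the concatenation of two entries $(J',k,w')$ and $(J'',k+\sum_iw_i',w'')$. Given $\Lambda_\ell$, there are thus $O(n^{12})$ candidates.

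Fourier–Motzkin elimination of the three coefficients of $Q$ describes the feasibility of each candidate by at most $(2n)^8$ linear inequalities in $(\lambda,b)$. The resulting $O(n^{20})$ lines cut the plane into $O(n^{40})$ faces. The list $\Lambda_\ell$ and the face together determine $\Lambda_{\ell+1}$.

The number of possible lists therefore grows by a factor $O(n^{40})$ per round. After $\lceil\log n\rceil$ rounds, there are $n^{O(\log n)}$ lists, each consisting of the $O(n^4)$ words feasible on $I$ at some $(\lambda,b)$. ∎

**A.7 Proof of Theorem 3.** *Part 1.* The noninteger coordinates and their signs can be chosen in at most $(2n+1)^m$ ways. The other indices form at most $m+1$ blocks, and $\theta$ is a feasible word on each. These choices determine the pattern, and hence the step. Lemma 4 gives the bound.

*Part 2.* Fix $D\ge1$, let $M=2^D$, and let $\tau\to0$. We construct a step for every $\omega\in\{0,\dots,M-1\}^D$.

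*The sites.* For nonempty $S\subseteq\{1,\dots,D\}$, define $s_S$ recursively by $s_{\{j\}}=\tau^{3^j}$ and

$$s_{S\cup\{j\}}=\tfrac13\,\xi_{S\cup\{j\}}\,\tau^{3^j}s_S\qquad(j<\min S),$$

with parameters $\xi\in[1/2,2]$. Thus $s_S$ has order $\tau^{e(S)}$, where $e(S)=\sum_{j\in S}3^j$. Put

$$\psi(x)=(1-x)_+^3-(1-2x)_+^3,\qquad \Delta_j=\sum_{\min T=j}s_T,\qquad W_j(S)=\sum_{\min T=j}\psi(s_T/s_S).$$

Then $\Delta_j=\tau^{3^j}(1+o(1))$. Also, $\psi(x)=3x+O(x^2)$ near zero, and only sets with $e(T)>e(S)$ contribute to $W_j(S)$.

Let $k=\min S$. For $j<k$, the difference $e(T)-e(S)$ is a multiple of $3^j$, and it equals $3^j$ only for $T=S\cup\{j\}$. For $j\ge k$, it is a multiple of $3^k$. It cannot equal $3^k$, since $e(T)$ would then have a ternary digit 2. Hence, uniformly in $\xi$,

$$W_j(S)=\begin{cases}\tau^{3^j}(\xi_{S\cup\{j\}}+o(1)),&j<k,\\ o(\tau^{3^k}),&j\ge k.\end{cases}$$

The continuous map with coordinates $\xi_{S\cup\{j\}}+(\Delta_j-W_j(S))/\tau^{3^j}=1+o(1)$ sends the parameter cube into itself. By Brouwer's theorem, we can choose $\xi$ so that

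$$W_j(S)=\Delta_j\quad\text{whenever }j<\min S. \tag{A.4}$$

*The coefficients.* Given $\omega$, assign coefficient $1$ to site $1$, coefficient $-\omega_{\min S}$ to site $s_S$, and coefficient $\omega_{\min S}$ to site $2s_S$. Write $c_t$ for the coefficient at site $t$. Then $\sum_tc_t=1$. Set $\lambda_\omega=\sum_tc_tt=1+\sum_j\Delta_j\omega_j$.

Since $\gamma(s,t)=3ts^2-s^3+(s-t)_+^3$, for $0<s\le1$ we have

$$\frac1{\lambda_\omega}\sum_tc_t\gamma(s,t)=3s^2-s^3F_\omega(s),\qquad F_\omega(s)=\frac{1+\sum_T\omega_{\min T}\,\psi(s_T/s)}{\lambda_\omega}. \tag{A.5}$$

With $k=\min S$, equation A.4 and $\psi(1/2)=1/8$ give

$$F_\omega(s_S)=1-\tau^{3^k}(\omega_k+o(1)),\qquad F_\omega(2s_S)=1+\omega_k/8+o(1).$$

For small $\tau$, we obtain the following monotonicity. If one choice of $\omega$ gives a site a larger coefficient than another does, it gives function A.5 a strictly smaller value there.

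*The data.* Use the locations $\frac12\pm t/4$, each with coefficient $c_t$, and the location $\frac12$ with coefficient $-2$. These coefficients sum to zero. Take $\lambda=\Gamma\lambda_\omega$, and choose the intercept so that the resulting function $f_\omega$ vanishes at $\frac12$. By equation A.3, $f_\omega(\frac12\pm s/4)$ equals function A.5 divided by $384\Gamma$. Choose $\Gamma$ so large that $|f_\omega|<\epsilon/2$ on $[0,1]$ for all $\omega$.

Consider a location with coefficient $c(\omega)$. For each integer $i$ with $-M<i\le M$, monotonicity provides $u_i\in[-\epsilon/2,\epsilon/2]$ such that, at this location,

$$f_\omega<u_i\ \text{ if }c(\omega)\ge i,\qquad f_\omega>u_i\ \text{ if }c(\omega)<i.$$

Place a data point there with response $u_i+\epsilon$ if $i\ge1$, and $u_i-\epsilon$ if $i\le0$. None of these $2M$ points lies on an elbow of any $f_\omega$, and the coefficients prescribed by equation 2.1 sum to $c(\omega)$.

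Thus every $f_\omega$ satisfies the optimality conditions with strict inequalities. These persist when we move the inputs slightly to make them distinct, and when we vary $\lambda$ slightly. We obtain $M^D=2^{D^2}$ different steps of elbow size zero, using $2M(2^{D+2}-1)<2^{2D+3}$ points.

Given a large $n$, take $D=\lfloor(\log n-3)/2\rfloor$ and pad the data with zero responses at new inputs. These points lie strictly inside every tube, so all the steps remain. Finally, $2^{D^2}=n^{(1/4-o(1))\log n}$. ∎
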